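# Exact Minimax Asymptotics for Memory-Aware Break Detection With Unknown Shift and Unknown Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor with long memory gradually absorbs a level shift, so the evidence available to a break detector fades. Nikseresht recently showed that, for fractionally integrated Gaussian noise with known covariance and an infinite past, a mixture detector with mean time to false alarm at least $A$ accumulates an excess squared error of $2\log A\,(1+o_P(1))$ innovation variances. We determine the optimum over all detectors up to a vanishing term. For a nonparametric class of long-memory processes, any length of observed past and shifts in a compact range $\Delta$ not containing zero, the minimax expected error is $2\log A+\log\log A+2\log\int_\Delta\kappa+o(1)$. The function $\kappa$ is explicit and depends on the memory through a Gaussian process with the reciprocal spectral density. With an infinite past we obtain the minimax delay to the corresponding accuracy. Both optima are attained by one detector that knows neither the memory parameter nor the covariance.

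**Index Terms.** Long memory, structural breaks, change detection, minimax optimality, Shiryaev–Roberts rule, adaptation.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $r_t,\ x_t$ | Residual and standardized innovation of day $t$ |
| $f,\ d,\ \beta$ | Spectral density, memory parameter, $1-2d$ |
| $\nu,\ \delta,\ \Delta$ | Change day, shift, range of shifts |
| $v_k,\ I_t$ | Signature of a shift on day $k$, accumulated information |
| $A,\ b,\ K$ | False-alarm level, $\log A$, window |
| $\mathcal E,\ \mathcal D$ | Error risk and delay risk |
| $h,\ \kappa,\ \rho_A$ | Memory constant, minimax weight, prior |

## I. Introduction

Forecast residuals are monitored so that a shift in demand can be corrected before it causes much error. When the residuals have long memory, the forecast adapts to the shift, and each further day carries less evidence than the early ones. An operator therefore needs to know how much error is unavoidable, which detector incurs no more, and whether the memory must be known beforehand.

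Our starting point is the detection theorem of Nikseresht [1, Theorem 2]. It assumes a known autocovariance and gives a mean time to false alarm of at least $A$. For ARFIMA$(0,d,0)$ noise with an infinite past and innovation variance $\varsigma^2$, it bounds the delay by $n_A(1+o(1))$, with $n_A$ of order $(\log A)^{1/(1-2d)}$. It also finds the excess squared error $2\varsigma^2\log A\,(1+o_P(1))$. This theorem and the related literature leave three gaps.

*Optimality under fading evidence.* Liang, Tartakovsky and Veeravalli [2] extended the information bounds of Lai [3] to nonlinear information growth. Huang, Lee and Xie [4] proved optimality of mixture and plug-in rules in that setting. These results are of first order. Expansions up to $o(1)$ are known for independent, identically distributed regimes, from Pollak [5] for a known alternative and from Siegmund and Yakir [6] for an unknown one. The latter is the closest precedent for our Theorem 1, but its information grows linearly and its likelihood ratios are random walks.

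*The role of memory.* The first-order error in [1] does not depend on $d$, which leaves open whether memory affects the optimum. For fractional Brownian motion, the optimal rules of [7] concern a special drift, and those of [8] concern a Bayesian interval criterion with a known drift.

*Unknown covariance.* The guarantee of [1] requires the true autocovariance, although breaks and persistence are easily confused when the covariance is estimated.

We address these gaps with three contributions.

1. *The minimax error.* We give matching upper and lower bounds up to $o(1)$ for a class that contains every causal, invertible ARFIMA$(p,d,q)$ process with $0<d<\frac12$. Memory enters through the constant term.
2. *The minimax delay.* We reduce the relative error in the delay from $o(1)$ to $o(1/\log A)$ and identify a further constant, $2d/(1-2d)$.
3. *Adaptation without loss.* A detector that is given neither the covariance nor a sample known to be free of breaks attains the same constants.

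Section II sets up the problem, Section III treats known memory, Section IV treats unknown memory and Section V concludes. The supplementary material contains all proofs.

## II. Problem Setting

Under $\mathbb P_\infty$, the residuals $r_t$ are centered, stationary and Gaussian, with autocovariance $\gamma(j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\lambda}f(\lambda)\,d\lambda$. Under $\mathbb P_{\nu,\delta}$, the constant $\delta$ is added from day $\nu\ge1$ on. Monitoring starts on day 1, after $m\in\{0,1,\dots,\infty\}$ earlier observations. The information $\mathcal F_t$ consists of the observations up to day $t$ and any independent randomization. A detector is a stopping time $N\ge1$.

Let $\phi^{(T)}_j$ be the coefficients of the best linear predictor from $T\le\infty$ past values, with $\phi^{(T)}_j=0$ for $j>T$.

**Assumption 1 (Long memory).** There are $d\in(0,\frac12)$, $\eta>0$ and $C_0<\infty$ such that
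$$C_0^{-1}|\lambda|^{-2d}\le f(\lambda)\le C_0|\lambda|^{-2d},\qquad \sum_{j\ge1}|\phi^{(T)}_j-\phi_j^{(\infty)}|\le C_0T^{-\eta}\quad(T\ge1).$$

**Assumption 2 (Shifts).** The set $\Delta$ is a finite union of nondegenerate compact intervals, and $0\notin\Delta$.

Causal, invertible ARFIMA$(p,d,q)$ processes satisfy Assumption 1 with $\eta=d$. Indeed, they have $\phi_j^{(\infty)}=O(j^{-1-d})$ and obey Baxter's inequality $\sum_{j\le T}|\phi_j^{(T)}-\phi_j^{(\infty)}|\le C\sum_{j>T}|\phi_j^{(\infty)}|$ [9, Example 2.6 and Theorem 4.1].

On day $t$ the predictor has coefficients $\phi_{t,j}=\phi_j^{(m+t-1)}$ and error variance $\varsigma_t^2$. Define
$$x_t=\frac{r_t-\sum_j\phi_{t,j}r_{t-j}}{\varsigma_t},\qquad v_k(t)=\frac{1-\sum_{j=1}^{t-k}\phi_{t,j}}{\varsigma_t}\,\mathbf 1\{t\ge k\}.\tag{1}$$
Under $\mathbb P_{\nu,\delta}$ we have $x=g+\delta v_\nu$, where $g_1,g_2,\dots$ are independent standard normal variables, independent of $\mathcal F_0$.

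Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ be the Euclidean product and norm over days $1,\dots,t$, and put $Q_t(k)=\|v_k\|_t^2$. The likelihood ratio of $\mathbb P_{k,\delta}$ to $\mathbb P_\infty$, and the information under $\mathbb P_{\nu,\delta}$, are
$$L_t(k,\delta)=\exp\{\delta\langle v_k,x\rangle_t-\delta^2Q_t(k)/2\},\qquad I_t=\delta^2Q_t(\nu)/2 .$$
Thus $2I_N$ is the excess squared one-step error up to the alarm, in units of the innovation variance. For $m=\infty$, the quantity studied in [1, Theorem 2(iv)] is $2\varsigma^2I_N$. As in [5], [6], we use the risks
$$\mathcal E(N,\delta)=\sup_\nu\mathbb E_{\nu,\delta}[I_N\mid N\ge\nu],\qquad \mathcal D(N,\delta)=\sup_\nu\mathbb E_{\nu,\delta}[N-\nu+1\mid N\ge\nu],$$
with suprema over the days for which $\mathbb P_\infty(N\ge\nu)>0$. Throughout, $\beta=1-2d$ and $b=\log A>1$.

## III. Minimax Detection Under Long Memory

### A. The Memory Constant

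Let $(G_j)_{j\in\mathbb Z}$ be the centered Gaussian sequence with $G_0=0$ whose increments are stationary with spectral density $1/f$. With $\sigma^2(j)=\operatorname{Var}G_j$, define
$$h(\delta)=\mathbb E\log\sum_{j\in\mathbb Z}e^{\delta G_j-\delta^2\sigma^2(j)/2},\qquad \kappa(\delta)=\frac{e^{-h(\delta)}}{\sqrt{\pi e}\,|\delta|}.\tag{2}$$
The $j$th term is the limiting likelihood ratio of a break misdated by $j$ days to the true break. Let $h_J$ denote $h$ with the sum restricted to $|j|\le J$.

**Proposition 1 (Memory constant).** On $\mathbb R\setminus\{0\}$, the function $h$ is finite and continuous, and $h_J\to h$ locally uniformly. As $\delta\to0$,
$$h(\delta)=\frac{2}{1-2d}\log\frac1{|\delta|}+O(1).$$

### B. Excess Error

For a probability density $\rho_A$ on $\mathbb R$, put $\Lambda_t(k)=\int L_t(k,\delta)\rho_A(\delta)\,d\delta$. With $K=\lceil e^{(\log b)^2}\rceil$ and $\omega_k=1+b\,\mathbf 1\{k\le b\}$, define
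$$R_t=\sum_{k=\max(1,t-K+1)}^t\omega_k\Lambda_t(k),\qquad N_A=\min\{t:R_t\ge A+b^2\}.\tag{3}$$
This is a windowed mixture Shiryaev–Roberts rule, and the weights $\omega_k$ play the role of the head start in [10]. We say that the priors *cover* a positive continuous function $\rho$ on $\Delta$ if
$$\liminf_{A\to\infty}\ \inf\{\rho_A(\delta')/\rho(\delta):\delta\in\Delta,\ |\delta'-\delta|\le b^{-1/4}\}\ge1.$$
A fixed positive continuous prior, such as the Gaussian prior of [1], covers itself on every $\Delta$.

A continuous function $w$ on $\mathbb R$ specifies the extra error tolerated at each shift, and $w=0$ gives the ordinary minimax problem. Put
$$V_A(w)=\log A+\tfrac12\log\log A+\log\int_\Delta\kappa(\delta)e^{-w(\delta)}d\delta,$$
and let $\Delta_A$ be the closed $b^{-1/4}$-neighborhood of $\Delta$.

**Theorem 1 (Minimax excess error).** Let Assumptions 1 and 2 hold, let $0\le m\le\infty$, and let $A\to\infty$.

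(i) For every $A$ and every prior, $\mathbb E_\infty N_A\ge A$. If the priors cover $\rho$, then, uniformly on $\Delta$,
$$\mathcal E(N_A,\delta)\le b+\tfrac12\log b+\log\frac{\kappa(\delta)}{\rho(\delta)}+o(1).$$

(ii) For every continuous $w$,
$$\inf_{N:\ \mathbb E_\infty N\ge A}\ \sup_{\delta\in\Delta}\,[\mathcal E(N,\delta)-w(\delta)]=V_A(w)+o(1).$$
Rule (3) with $\rho_A\propto\kappa e^{-w}\mathbf 1_{\Delta_A}$ attains this value up to $o(1)$.

(iii) For the worst-case risk $\sup_{\delta\in\Delta}\sup_\nu\operatorname{ess\,sup}\mathbb E_{\nu,\delta}[I_N\mid\mathcal F_{\nu-1}]$, the minimax value is $b+\frac12\log b+O(1)$. The detector of [1], with an unlimited window and no skipped days, attains it up to $O(1)$.

The term $\frac12\log b$ is the cost of not knowing the shift. The term $-h(\delta)$ is the gain from pooling neighboring change days. By Proposition 1, the independence of $d$ found in [1] therefore holds for the first two terms and fails for the third.

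### C. Detection Delay

For $m=\infty$ we have $v_\nu(t)=\psi_{t-\nu}/\varsigma$ for a fixed sequence $\psi$. As in [1], let $n_A=n_A(\delta)$ be the least $n$ with $\frac{\delta^2}{2\varsigma^2}\sum_{k<n}\psi_k^2\ge b$.

**Theorem 2 (Minimax delay).** Let Assumptions 1 and 2 hold with $m=\infty$, and let $\psi_k=c_\psi k^{-d}(1+O(1/k))$ with $c_\psi\ne0$. Then Theorem 1(i) and (ii) hold with $\mathcal E$ replaced by
$$\mathcal E^{\rm D}(N,\delta)=b+\beta b\Big(\frac{\mathcal D(N,\delta)}{n_A}-1\Big)-\frac{2d}{\beta}.$$
In particular,
$$\mathcal D(N_A,\delta)\le n_A\Big[1+\frac{\frac12\log\log A+\log\frac{\kappa(\delta)}{\rho(\delta)}+\frac{2d}{1-2d}+o(1)}{(1-2d)\log A}\Big].\tag{4}$$
If $\int_\Delta\rho=1$, no detectors with $\mathbb E_\infty N\ge A$ lower the numerator by a positive constant uniformly on $\Delta$.

The condition on $\psi$ holds for ARFIMA$(p,d,q)$. Its generating function is then $(1-z)^{d-1}$ times a function that is analytic beyond the unit circle and nonzero at 1.

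**Example 1 (Fractional noise).** For ARFIMA$(0,d,0)$, $G$ is the partial-sum process of antipersistent ARFIMA$(0,-d,0)$ noise with innovation variance $\varsigma^{-2}$. For $d=\frac14$, the right side of (4) is $n_A[1+(\log b+2\log(\kappa/\rho)+2+o(1))/b]$. Since $n_A$ is of order $b^2$, even the constant terms contribute on the order of $\log A$ days.

## IV. Detection With Unknown Memory

Algorithm 1 learns the predictor while it monitors. A test on sample means guards the learning period, so a break that would contaminate the estimate causes an early alarm.

**Algorithm 1 (Detection without the covariance).** The inputs are $A$, $\Delta$ and $w$. Put $\ell=\lceil e^{(\log b)^3}\rceil$ and $H=\lceil e^{(\log b)^4}\rceil$.

1. On day $H$, compute $\hat\gamma(j)=(H-\ell)^{-1}\sum_{s=1}^{H-\ell}r_sr_{s+j}$ for $0\le j\le\ell$, and solve the Yule–Walker equations of order $\ell$. If the estimated Toeplitz matrix is not positive definite, use unit white noise. Define $\hat x$ and $\hat v_k$ by (1).
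2. With $\hat e_j=\hat v_{H+j}-\hat v_H$, and the expectation taken over standard white noise $g$, compute
$$\hat h(\delta)=\mathbb E_g\log\sum_{|j|\le b}\exp\{\delta\langle\hat e_j,g\rangle_{H+K}-\delta^2\|\hat e_j\|^2_{H+K}/2\}.$$
3. Form $\hat R_t$ as in (3) from $\hat x$, $\hat v_k$ and the prior proportional to $|\delta|^{-1}e^{-\hat h-w}\mathbf 1_{\Delta_A}$.
4. Let $\hat N_A$ be the first day $t$ on which one of the following holds.
   - (a) For some $k\le H$ with $n=t-k+1\ge\sqrt b$, we have $|r_k+\dots+r_t|\ge n/\log b$.
   - (b) $t\ge H$ and $\hat R_t\ge A(1+3/b)$.
   - (c) $t=\lceil Ab^2\rceil$.

**Theorem 3 (Adaptation without loss).** Under Assumptions 1 and 2, there is $A_0$, depending only on $(d,\eta,C_0,\Delta,w)$, such that $\mathbb E_\infty\hat N_A\ge A$ for $A\ge A_0$. For every $m$, including $m=0$,
$$\sup_{\delta\in\Delta}[\mathcal E(\hat N_A,\delta)-w(\delta)]=V_A(w)+o(1).$$
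Under the hypotheses of Theorem 2, the same holds for $\mathcal E^{\rm D}$.

Here $V_A(w)$ is the optimum for detectors that know $f$. The result uses the freedom allowed by a constraint on the mean time to false alarm. Test (a) concentrates some false alarms early, although their total probability tends to zero.

## V. Conclusion

The smallest error that a break detector can guarantee under long memory has been found up to a vanishing term, together with the corresponding delay. The constant depends on the spectrum through (2), and it can be attained without knowing that spectrum. The expansions are asymptotic, and the lengths $K$, $\ell$ and $H$ were chosen for the proofs and not tuned on data. Shifts that tend to zero with $A$, and the exact constant in Theorem 1(iii), are not treated.

# Supplementary Material

## S-I. Proofs

The positive constants $c,C$ may change from line to line. Unless stated otherwise, limits are taken as $A\to\infty$, uniformly in $\delta\in\Delta$ and in the indicated $\nu$. Unmarked probabilities refer to $\mathbb P_{\nu,\delta}$, and $\Phi$ is the standard normal distribution function.

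Write $L_t=L_t(\nu,\delta)$ and $e_j=v_{\nu+j}-v_\nu$. Then $\log L_t=I_t+M_t$, where $M_t=\delta\langle v_\nu,g\rangle_t$ is a Gaussian martingale with variance $2I_t$.

### A. Signatures and Local Likelihood Ratios

**Lemma 1 (Signatures).**

(a) With $n=t-k+1\ge1$, we have $cn^\beta\le Q_t(k)\le Cn^\beta$ and $|v_k(t)|\le Cn^{-\eta}$.

(b) For $t\ge\nu+|j|$, we have $c|j|^\beta\le\|e_j\|_t^2\le\sigma^2(j)\le C|j|^\beta$.

(c) For fixed $i,j$, as $\nu\to\infty$ and $t-\nu\to\infty$, we have $\|e_i-e_j\|_t^2\to\sigma^2(i-j)$ and $\langle e_j,v_\nu\rangle_t/\sqrt{Q_t(\nu)}\to0$.

*Proof.* For $1\le k<k'$, the mean sequence $\mathbf 1_{[k,k')}$ has the image $v_k-v_{k'}$ in the innovations. Expanding a linear statistic in the innovations and applying Cauchy–Schwarz gives
$$\|v_k-v_{k'}\|_t^2=\sup_\alpha\frac{(\sum_{k\le s<k'}\alpha_s)^2}{\operatorname{Var}\sum_s\alpha_sr_s},\tag{S1}$$
where $\alpha$ is finitely supported on the days observed up to $t$. If all finite supports in $\mathbb Z$ are allowed, the supremum is
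$$\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_{k\le s<k'}e^{is\lambda}\Big|^2\frac{d\lambda}{f(\lambda)}=\sigma^2(k'-k),$$
because trigonometric polynomials are dense in $L^2(f)$. This proves $\|e_j\|_t^2\le\sigma^2(j)$. By stationarity and exhaustion of $\mathbb Z$, it also proves the first limit in (c).

The bound $|\sum_{s=1}^ne^{is\lambda}|\le\min(n,\pi/|\lambda|)$ gives $\sigma^2(n)\le Cn^\beta$ and
$$\operatorname{Var}\big[n^{-1}(r_1+\dots+r_n)\big]\le Cn^{-\beta}.\tag{S2}$$
Take $k'=t+1$ in (S1), with $\alpha=\mathbf 1_{[k,t]}$ for the lower bound. This gives the bounds on $Q_t(k)$. On the first $|j|$ days from $\min(\nu,\nu+j)$, the vector $e_j$ is a signature up to sign, which completes (b).

The identity $f(\lambda)|1-\sum_j\phi_j^{(\infty)}e^{ij\lambda}|^2=\varsigma^2$ and the pole of $f$ force $\sum_j\phi_j^{(\infty)}=1$. The predictor on day $t$ has order at least $n-1$, and $c\le\varsigma_t\le C$. Assumption 1 therefore gives $|v_k(t)|\le Cn^{-\eta}$.

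For the last limit, split the inner product at day $\nu+n_0$, with $n_0$ fixed. The first part tends to zero because $Q_t(\nu)\to\infty$. The second is at most $(\sigma^2(j)-\|e_j\|_{\nu+n_0}^2)^{1/2}$ in absolute value, which is small for large $\nu$ and $n_0$. ∎

Let $t_0$ and $t_1$ be the first days with $I_t\ge b-b^{2/3}$ and $I_t\ge b+b^{2/3}$, respectively. Both $t_0-\nu$ and $t_1-\nu$ are of order $b^{1/\beta}$. For fixed $J$, put
$$\xi_t=\frac{\langle v_\nu,g\rangle_t}{\sqrt{Q_t(\nu)}},\qquad\xi=\xi_{t_0},\qquad W_j=\delta\langle e_j,g\rangle_{t_0}-\frac{\delta^2\sigma^2(j)}2,$$
$$Y_t=\log\Big(\frac{\sqrt b}{L_t}\sum_{|j|\le J}\Lambda_t(\nu+j)\Big),\qquad X_J=\frac{\xi^2}2+\log\big(\sqrt\pi|\delta|\rho(\delta)\big)+\log\sum_{|j|\le J}e^{W_j}.$$
The next lemma combines the Laplace expansion used for mixture tests [11], [12] with the local sums of likelihood ratios used in [13].

**Lemma 2 (Local expansion).** Suppose that $\nu>b$, or that $J=0$ and $\nu\ge1$. Then $X_J\ge-C$, $X_J$ is bounded in $L^2$, and
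$$\mathbb EX_J=\log(\rho/\kappa)(\delta)-h(\delta)+h_J(\delta)+o(1).$$

(a) If the priors cover $\rho$, then $\min_{t_0\le t\le t_1}Y_t\ge X_J-o_P(1)$.

(b) If the prior is $\rho\mathbf 1_\Delta$, then $Y_{t_0}\le X_J+o_P(1)$.

*Proof.* The claims on $X_J$ follow from $W_0=0$, $\xi\sim\mathcal N(0,1)$ and Lemma 1(c). Write $Q=Q_t(\nu)$ and $\delta'=\delta+s/\sqrt Q$. Direct expansion gives
$$\log\frac{L_t(\nu+j,\delta')}{L_t}=s\xi_t-\frac{s^2}2+\delta'\langle e_j,g\rangle_t-\frac{\delta'^2}2\|e_j\|_t^2-\delta's\frac{\langle e_j,v_\nu\rangle_t}{\sqrt Q}.$$
On $[t_0,t_1]$ we have $Q\sim2b/\delta^2$. Doob's inequality and Lemma 1 give $\xi_t=\xi+o_P(1)$ and $\langle e_j,g\rangle_t=\langle e_j,g\rangle_{t_0}+o_P(1)$, uniformly on this interval. The right side is therefore a quadratic polynomial in $s$ of the form
$$W_j+o_P(1)+(\xi+o_P(1))s-(1+o(1))s^2/2 .$$
Integrate its exponential against $\rho_A(\delta+s/\sqrt Q)\,ds/\sqrt Q$. For bounded $s$, the prior is at least $\rho(\delta)-o(1)$ in case (a). In case (b) it is at most $\rho(\delta)+o(1)$ for bounded $s$, and it is bounded everywhere. Both claims follow from $\int e^{s\xi-s^2/2}ds=\sqrt{2\pi}e^{\xi^2/2}$ and $\sqrt{2\pi b/Q}\to\sqrt\pi|\delta|$. ∎

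### B. Proposition 1 (Memory Constant)

Put $\bar W_j=\delta G_j-\delta^2\sigma^2(j)/2$. Since $\bar W_0=0$ and $\log(1+y)\le\sqrt y$,
$$0\le h-h_J\le\sum_{|j|>J}\mathbb Ee^{\bar W_j/2}=\sum_{|j|>J}e^{-\delta^2\sigma^2(j)/8}.$$
Lemma 1(b) and the continuity of $h_J$ give the first claims.

Let $|\delta|\le1$ and $n=\lceil|\delta|^{-2/\beta}\rceil$. Jensen's inequality over the terms $0\le j<n$ gives $h\ge\log n-C$.

For the upper bound, let $a=in$ with $i\in\mathbb Z$, and put $s_i=|\delta|\sigma(a)\ge c|i|^{\beta/2}$. For $a\le j<a+n$,
$$\mathbb Ee^{\bar W_j-\bar W_a/2}=\exp\{-s_i^2/8-\delta^2\operatorname{Cov}(G_a,G_j-G_a)/2\}\le e^{-s_i^2/8+Cs_i}.$$
Cauchy–Schwarz then gives $\mathbb E(\sum_{a\le j<a+n}e^{\bar W_j})^{1/2}\le\sqrt n\,e^{-s_i^2/8+Cs_i}$. Summing over $i$ yields $h\le2\log\mathbb E(\sum_je^{\bar W_j})^{1/2}\le\log n+C$. ∎

### C. Theorem 1(i) (Upper Bound)

**Lemma 3 (Passage time).** In the setting of Lemma 2(a), let $z=z_A$ be bounded. Let $\tau$ be the first $t\ge t_0$ with
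$$\sum_{|j|\le J}\Lambda_t(\nu+j)\ge e^{b+z}\quad\text{and}\quad\log L_t\ge b-b^{1/3}.$$
Then $\mathbb P(\tau>t)\le\exp(-cI_t^{1/3})$ for $t\ge t_1$, and
$$\mathbb EI_\tau\le b+z+\tfrac12\log b-\mathbb EX_J+o(1),\qquad\mathbb E(I_\tau-b)^2\le(2+o(1))b.$$

*Proof.* For $j=0$, the log ratio in the proof of Lemma 2 is exactly $s\xi_t-s^2/2$. Integrating over the half of $[-1,1]$ on which $s\xi_t\ge0$ gives
$$\Lambda_t(\nu)\ge cL_t/\sqrt{I_t}\qquad(t\ge t_0).\tag{S3}$$
Hence $\tau>t\ge t_1$ implies $M_t<b-I_t+\frac12\log I_t+C$. Since $I_t-b\ge cI_t^{2/3}$, the Gaussian tail bound proves the first claim. Every fixed power of $\tau-\nu+1$ thus has expectation $o(1)$ on $\{\tau>t_1\}$. It suffices to treat $\tau'=\min(\tau,t_1)$.

Let $Y=\min(b^{1/3},\min_{t_0\le t\le t_1}Y_t)$. By (S3), $Y\ge-C$. By Lemma 2, $(X_J-Y)^+$ tends to zero in probability and is bounded in $L^2$. Thus $\mathbb EY\ge\mathbb EX_J-o(1)$.

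If $\tau'>t_0$, one of the two conditions fails on day $\tau'-1$. In all cases, for large $A$,
$$\log L_{\tau'}\le b+z+\tfrac12\log b-Y+\Xi,\tag{S4}$$
where
$$\Xi=\max_{t_0<t\le t_1}|\log(L_t/L_{t-1})|+(\log L_{t_0}-b+b^{1/3})^+ .$$
The maximum runs over $O(b^{1/\beta})$ Gaussian variables whose means and standard deviations are $O(b^{-\eta/\beta})$. The variable $\log L_{t_0}$ has mean $b-b^{2/3}+O(1)$ and variance $O(b)$. Hence $\|\Xi\|_{L^2}\to0$, so the fading of the signature removes the overshoot. Taking expectations in (S4) and using $\mathbb EM_{\tau'}=0$ proves the bound on $\mathbb EI_\tau$.

Finally, (S4), the second condition on $\tau$ and the tail bound give $\|\log L_{\tau'}-b\|_{L^2}=O(b^{1/3})$. The last claim follows from $I_{\tau'}-b=\log L_{\tau'}-b-M_{\tau'}$ and $\mathbb EM_{\tau'}^2=2\mathbb EI_{\tau'}\sim2b$. ∎

*False alarms.* We use the usual Shiryaev–Roberts argument. Under $\mathbb P_\infty$, the process $\sum_{k\le t}\omega_k(\Lambda_t(k)-1)$ is a centered martingale. Every bounded stopping time $N$ therefore satisfies
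$$\mathbb E_\infty R_N\le\mathbb E_\infty N+b^2.\tag{S5}$$
Apply this to $\min(N_A,n)$ and let $n\to\infty$. If $N_A$ is almost surely finite, this gives $\mathbb E_\infty N_A\ge A$, and otherwise the mean is infinite.

*Conditioning on no alarm.* Put $q=2K/A$. For large $A$, Markov's inequality gives $\mathbb P_\infty(R_t\ge A)\le q$. We claim that
$$\mathbb P_\infty(N_A=t\mid N_A\ge t)\le2q\quad\text{for all }t.\tag{S6}$$
The induction is the one used for the Lovász local lemma. The statistic $R_t$ depends only on the last $K$ innovations, so $\mathbb P_\infty(N_A=t)\le q\,\mathbb P_\infty(N_A>t-K)$. By (S6) for earlier days,
$$\mathbb P_\infty(N_A\ge t)\ge(1-2q)^K\,\mathbb P_\infty(N_A>t-K)\ge\tfrac12\mathbb P_\infty(N_A>t-K),$$
because $Kq\to0$. This proves (S6).

*Error.* Let $B\in[A,2A]$. For $\nu>b$, use Lemma 3 with fixed $J$ and $z=\log(B/A)$. For $\nu\le b$, use it with $J=0$ and $z=-\max_\Delta h$, noting that $\omega_\nu e^{b+z}\ge B$ for large $A$. In both cases $R_\tau\ge B$ whenever $\tau\le t_2:=\nu-J+K-1$.

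For a large constant $C_1$, the event $\operatorname{sign}(\delta)x_t\ge C_1b$ implies $R_t\ge\Lambda_t(t)\ge2A$. These events are independent, and each has probability at least $e^{-Cb^2}$. Let $\Omega$ be the waiting time after $t_2$ for the first of them if $\tau>t_2$, and let $\Omega=0$ otherwise. Then
$$R_t\ge B\ \text{ for some }t\in[\nu,\tau+\Omega],\qquad\mathbb E\Omega\le\exp(Cb^2-cK^{\beta/3})\to0.\tag{S7}$$

Take $B=A+b^2$, so that $I_{N_A}\le I_\tau+C\Omega$. This bound depends only on the $x_s$ with $s\ge\nu-J$. It is therefore independent of $\{N_A\ge\nu-J\}$, and
$$\mathbb E[I_{N_A}\mid N_A\ge\nu]\le\frac{\mathbb P_\infty(N_A\ge\nu-J)}{\mathbb P_\infty(N_A\ge\nu)}\,\mathbb E[I_\tau+C\Omega].\tag{S8}$$
By (S6), the ratio is $1+o(1/b)$. Lemmas 2 and 3 now give (i) up to the term $\max_\Delta(h-h_J)$, which tends to zero as $J\to\infty$. ∎

### D. Theorem 1(ii) and (iii) (Minimax Values)

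Let $\rho=\kappa e^{-w}/\int_\Delta\kappa e^{-w}$. The priors in (ii) cover $\rho$, so (i) gives the upper bound.

For the lower bound, let $\mathbb E_\infty N\ge A$. Truncating $N$ does not increase either risk, so we may assume $A\le A':=\mathbb E_\infty N<\infty$. We weight change days by survival probabilities, as in [10], and define a probability law of $(\nu,\delta)$ and the data by
$$\tilde{\mathbb E}Z=\frac1{A'}\sum_{\nu\ge1}\int_\Delta\mathbb E_{\nu,\delta}[Z;\,N\ge\nu]\,\rho(\delta)\,d\delta .$$
Then $\tilde{\mathbb E}I_N\le\int_\Delta\mathcal E(N,\delta)\rho(\delta)\,d\delta$. Since $\log(\kappa/\rho)=w+\log\int_\Delta\kappa e^{-w}$, it suffices to prove, uniformly in $N$, that
$$\tilde{\mathbb E}I_N\ge b+\tfrac12\log b+\int_\Delta\rho\log(\kappa/\rho)-o(1).\tag{S9}$$
We may assume $\tilde{\mathbb E}I_N\le2b$. Then $N$ is $\tilde{\mathbb P}$-almost surely finite and the stopped martingale $M$ is bounded in $L^2$. Hence $\tilde{\mathbb E}I_N=\tilde{\mathbb E}\log L_N$. In Steps 1 to 4, $\Lambda_t(k)$ is formed with the prior $\rho\mathbf 1_\Delta$. It equals 1 for $k>t$.

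*Step 1: early and late alarms.* We use a change of measure as in [3], [4]. Let $0<y\le2b$ and $a=b-(\log b)^2$, and let $t$ be the last day with $I_t\le y$. Then $t-\nu+1\le Cb^{1/\beta}$, and
$$\mathbb P(\nu\le N\le t)\le\mathbb P_\infty(N\ge\nu)\,\mathbb P(\log L_t>a)+e^a\,\mathbb P_\infty(\nu\le N\le t).$$
Summing over $\nu$ and integrating over $\delta$ gives
$$\tilde{\mathbb P}(I_N\le y)\le\Phi\Big(\frac{y-a}{\sqrt{2y}}\Big)+\frac{Cb^{1/\beta}}K.\tag{S10}$$
Also $\tilde{\mathbb P}(\nu\le K)\le K/A$, and Markov's inequality gives $\tilde{\mathbb P}(N\ge\nu+K)\le CbK^{-\beta}$. The event
$$\mathcal G=\{\nu>K,\ t_0\le N<\nu+K\}$$
therefore satisfies $\tilde{\mathbb P}(\mathcal G^c)=o(b^{-r})$ for every $r$.

*Step 2: an information inequality.* For $1\le k\le N$, define
$$p(k,\delta)=\frac{\mathbf 1\{k>N-K\}\,L_N(k,\delta)}{\sum_{i=\max(1,N-K+1)}^N\Lambda_N(i)}+\frac1{b\,(N-k+1)^2}.$$
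Then $\sum_{k\le N}\int p(k,\delta)\rho(\delta)\,d\delta\le1+2/b$. Changing measure to $\mathbb P_\infty$ at time $N$ gives $\tilde{\mathbb E}[p(\nu,\delta)/L_N]\le(1+2/b)/A$. By Jensen's inequality,
$$\tilde{\mathbb E}I_N\ge b+\tilde{\mathbb E}\log p(\nu,\delta)-2/b.$$
On $\mathcal G^c$ we use $-\log p\le\log b+2\log(N-\nu+1)\le\log b+C\sqrt{I_N}$. Its contribution is $o(1)$ by Cauchy–Schwarz. On $\mathcal G$ we have $p\ge\sqrt b/T_N$, where
$$T_t=\frac{\sqrt b}{L_t}\sum_{|j|<K}\Lambda_t(\nu+j).$$
Consequently,
$$\tilde{\mathbb E}I_N\ge b+\tfrac12\log b-\tilde{\mathbb E}[\log T_N;\mathcal G]-o(1).\tag{S11}$$

*Step 3: removing the stopping rule.* Under $\mathbb P_{\nu,\delta}$, the process $T_t$ is a positive combination of likelihood ratios and hence a martingale. For $\epsilon\in(0,1)$, the process $\log(1+T_t/\epsilon)$ is then a nonnegative supermartingale. Moreover, $T_{t_0}$ is independent of $\mathcal F_{\nu-K}$. For $\nu>K$, optional stopping gives
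$$\begin{aligned}\mathbb E[\log(1+T_N/\epsilon);\mathcal G]&\le\mathbb E[\log(1+T_{t_0}/\epsilon);N\ge t_0]\\&\le\mathbb P_\infty(N>\nu-K)\,\mathbb E\log(1+T_{t_0}/\epsilon).\end{aligned}$$
Since $\sum_{\nu>K}\mathbb P_\infty(N>\nu-K)\le A'$, we obtain, for fixed $\epsilon$,
$$\tilde{\mathbb E}[\log T_N;\mathcal G]\le\int_\Delta\sup_{\nu>K}\mathbb E_{\nu,\delta}\log(\epsilon+T_{t_0})\,\rho(\delta)\,d\delta+o(1).\tag{S12}$$

*Step 4: distant change days.* Put $t=t_0$ and $n=t-\nu+1$. For $k\le t$, let $u_k=v_k/\sqrt{Q_t(k)}$ and $\zeta_k=\langle u_k,x\rangle_t$. Completing the square gives
$$\Lambda_t(k)\le CQ_t(k)^{-1/2}e^{\zeta_k^2/2},\qquad L_t=e^{(\zeta_\nu^2-\xi^2)/2}.$$
Let $\theta^2=1-\langle u_k,u_\nu\rangle_t^2$ and $S=u_ku_k^\top-u_\nu u_\nu^\top$. On the span of the two vectors, $S$ has trace zero, $S^2=\theta^2\,\mathrm{Id}$ and $u_\nu^\top Su_\nu=-\theta^2$. The mean of $x$ is $\pm\sqrt{2I_t}\,u_\nu$, so the Gaussian integral of $e^{x^\top Sx/4}$ equals
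$$\mathbb Ee^{(\zeta_k^2-\zeta_\nu^2)/4}=\Big(1-\frac{\theta^2}4\Big)^{-1/2}\exp\Big(-\frac{I_t\theta^2}{4-\theta^2}\Big)\le2e^{-I_t\theta^2/4}.$$

For $k>\nu$, the vector $u_k$ vanishes before day $k$, so $\theta^2\ge Q_{k-1}(\nu)/Q_t(\nu)$. For $k<\nu$, likewise $\theta^2\ge Q_{\nu-1}(k)/Q_t(k)$. In both cases Lemma 1 gives $I_t\theta^2\ge c\min(|k-\nu|^\beta,b)$. With $T^{(j)}=\sqrt b\,\Lambda_t(\nu+j)/L_t$, it follows that
$$\mathbb E\big(e^{-\xi^2/2}T^{(j)}\big)^{1/2}\le C\exp\{-c\min(|j|^\beta,b)\}\qquad(|j|<K).\tag{S13}$$
Indeed, $b/Q_t(\nu+j)$ is bounded for $j\le n/2$. For $n/2<j<n$ it is at most $Cb$, which the exponential absorbs. For $j\ge n$, the left side equals $b^{1/4}\mathbb Ee^{-\zeta_\nu^2/4}\le Ce^{-cb}$.

Write $T_{t_0}=e^{Y_{t_0}}+T'$, where $T'$ collects the terms with $|j|>J$. Since $\mathbb Ee^{\xi^2/4}<\infty$, Cauchy–Schwarz and (S13) give
$$\mathbb Ee^{Y_{t_0}/4}\le C,\qquad\mathbb E(T')^{1/4}\le C\Big(\sum_{j>J}e^{-cj^\beta}+Ke^{-cb}\Big)^{1/2}.$$
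The first bound makes $\log(\epsilon+e^{Y_{t_0}})$ uniformly integrable. By Lemma 2(b) and $X_J\ge-C$, its mean is at most $\mathbb EX_J+C\epsilon+o(1)$. Using $\log(1+y)\le4y^{1/4}$ and $h_J\le h$, we get
$$\mathbb E\log(\epsilon+T_{t_0})\le\log(\rho/\kappa)(\delta)+C\epsilon+4\epsilon^{-1/4}\,\mathbb E(T')^{1/4}+o(1).$$
Insert this in (S12) and (S11). Letting $A\to\infty$, then $J\to\infty$, then $\epsilon\to0$ proves (S9) and hence (ii).

*Part (iii).* The worst-case risk dominates $\sup_\Delta\mathcal E$, so (ii) gives the lower bound. The detector of [1] stops once $\Lambda_t(k)\ge A$ for some $k\le t-2$, with a Gaussian prior. It therefore stops by the time $\tau$ of Lemma 3 with $J=0$ and $z=0$. This time is independent of $\mathcal F_{\nu-1}$, and $\mathbb EI_\tau\le b+\frac12\log b+O(1)$. ∎

### E. Theorem 2 (Minimax Delay)

The sequence $\psi_k^2-c_\psi^2k^{-2d}$ is summable. The information after $n$ days is therefore $I(n)=\delta^2(c_1n^\beta+c_2+o(1))$ with $c_1>0$, and $I(n_A)=b+o(1)$. Put
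$$b'=\delta^2c_1n_A^\beta=b+O(1),\qquad F(n)=b+\beta b'(n/n_A-1).$$
For large $A$, the function $F$ is nonnegative, affine and increasing, with bounded slope. An upper bound of the form $b+O(\log b)$ on $F(\mathcal D)$ is equivalent, up to $o(1)$, to the same bound on $\mathcal E^{\rm D}+2d/\beta$. We may thus work with the loss $F(N-\nu+1)$.

With $y_n=(n/n_A)^\beta-1$, we have $b'y_n=I(n)-b+\epsilon_n$, where $\epsilon_n$ is bounded and tends to zero as $n,A\to\infty$. Hence
$$F(n)=I(n)+\epsilon_n+b'\Psi(y_n),\qquad\Psi(y)=\beta[(1+y)^{1/\beta}-1]-y.\tag{S14}$$
Here $\Psi\ge0$, and $\Psi(y)\sim(d/\beta)y^2$ as $y\to0$.

*Upper bound.* On $\{\tau\le t_1\}$ we have $y_{\tau-\nu+1}=O(b^{-1/3})$. The tail and second-moment bounds of Lemma 3 give
$$\mathbb EF(\tau-\nu+1)\le\mathbb EI_\tau+2d/\beta+o(1).$$
The argument of (S7) and (S8) applies to this loss, because it is nonnegative and increasing with bounded increments.

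*Lower bound.* We may assume $\tilde{\mathbb E}F(N-\nu+1)\le b+O(\log b)$. By (S14), the variable $U=(I_N-b)/\sqrt{2b}$ then satisfies $\tilde{\mathbb E}U\le o(1)$.

By (S10), $\limsup\tilde{\mathbb P}(U\le u)\le\Phi(u)$ for each $u$. The same bound gives $\tilde{\mathbb P}(U\le-u)\le\Phi(1-u)+Cb^{1/\beta}/K$ for $u\ge1$. Since $U\ge-\sqrt b$, the negative parts of $U$ are uniformly integrable along any sequence $A\to\infty$, and $U$ is tight.

Every weak limit of $U$ is thus stochastically at least $\mathcal N(0,1)$ and has mean at most zero. It must equal $\mathcal N(0,1)$. Fatou's lemma in (S14) now gives
$$\tilde{\mathbb E}F(N-\nu+1)\ge\tilde{\mathbb E}I_N+2d/\beta-o(1),$$
and (S9) completes the proof. ∎

### F. Theorem 3 (Adaptation Without Loss)

Write $\hat N=\hat N_A$ and $t_*=\lceil Ab^2\rceil$. Call a quantity *negligible* if it is $O(K^{-r})$ for every $r$.

Let $h_A$ be defined like $\hat h$, but with the true signatures. Lemma 1(b), (c) and the tail estimate in the proof of Proposition 1 show that $h_A\to h$ uniformly near $\Delta$. The deterministic priors $\rho_A\propto|\delta|^{-1}e^{-h_A-w}\mathbf 1_{\Delta_A}$ therefore cover $\rho=\kappa e^{-w}/\int_\Delta\kappa e^{-w}$. Let $R_t$ be the statistic (3) for these priors.

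*Step 1: comparison of the statistics.* Work under $\mathbb P_\infty$, or under $\mathbb P_{\nu,\delta}$ with $\nu>H$. Let $x_t^{(\ell)}$ be the standardized error of the true predictor of order $\ell$. Let $\mathcal X$ be the event that one of the following fails:
$$\max_{j\le\ell}|\hat\gamma(j)-\gamma(j)|\le H^{-\beta/4},\quad\max_{1\le t\le t_*}(|r_t|+|x_t|)\le K,\quad\max_{\ell<t\le t_*}|x_t-x_t^{(\ell)}|\le\ell^{-\eta/2}.$$

Splitting the spectral integral at $|\lambda|=1/H$ shows that the covariance matrix $\Gamma_H$ of $H$ consecutive values has norm at most $CH^{2d}$. The estimator $\hat\gamma(j)$ is an unbiased quadratic form whose matrix has norm at most $C/H$. Hence
$$\operatorname{Var}\hat\gamma(j)\le CH^{-2}\|\Gamma_H\|\operatorname{tr}\Gamma_H\le CH^{-\beta}.$$
A Gaussian polynomial $Z$ of degree two satisfies $\mathbb P(|Z|>u\|Z\|_{L^2})\le e^{-cu}$ for $u\ge2$ [14, Theorem 6.7]. By Assumption 1, $x_t-x_t^{(\ell)}$ is Gaussian with mean and standard deviation $O(\ell^{-\eta})$. Union bounds now give
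$$\mathbb P(\mathcal X)\le e^{-cK^2}.$$

The eigenvalues of $\Gamma_{\ell+1}$ are at least $\inf f>0$. The first column of its inverse is $(1,-\phi^{(\ell)})$ divided by the prediction error variance. Off $\mathcal X$, the estimated variance and coefficients therefore have total absolute error at most $C\ell^2H^{-\beta/4}$.

It follows that $\hat x_t-x_t$ and $\hat v_k(t)-v_k(t)$ are uniformly negligible for $\ell<t\le t_*$. So is $\hat h-h_A$ on $\Delta_A$, because $(y_j)\mapsto\log\sum e^{y_j}$ is 1-Lipschitz in the maximum norm. Each log likelihood ratio in (3) has at most $K$ terms, and $\Delta_A$ is bounded. For large $A$, we conclude that
$$|\log\hat R_t-\log R_t|\le1/b\qquad(H\le t\le t_*)\quad\text{off }\mathcal X.\tag{S15}$$

*Step 2: false alarms.* By (S2), the $\mathbb P_\infty$-probability that (a) ever holds is at most
$$2H\sum_{n\ge\sqrt b}\exp\{-cn^\beta/(\log b)^2\}\le\exp(-b^{\beta/3}).$$
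The same sum over $n>H$ shows that (a) holds after day $2H$ with probability at most $e^{-K^2}$.

Suppose that $\mathbb E_\infty\hat N<A$. Then $\mathbb P_\infty(\hat N=t_*)\le b^{-2}$. With probability $1-O(b^{-2})$, the alarm is therefore of type (b) and $\mathcal X$ does not occur. By (S5) and (S15),
$$A+b^2>\mathbb E_\infty R_{\hat N}\ge A(1+3/b)e^{-1/b}(1-O(b^{-2})).$$
This is false for $A\ge A_0$, and all constants used so far depend only on the stated parameters.

*Step 3: conditioning on no alarm.* Off $\mathcal X$, condition (b) implies $R_t\ge A$. Hence
$$\mathbb P_\infty(\hat N\le3H)\le\exp(-b^{\beta/3})+3Hq+e^{-cK^2}=o(1/b).\tag{S16}$$
For $2H<t<t_*$, the independence of $R_t$ and $\mathcal F_{t-K}$ gives
$$\mathbb P_\infty(\hat N=t)\le q\,\mathbb P_\infty(\hat N>t-K)+e^{-cK^2}.$$
We show by induction that $\mathbb P_\infty(\hat N=t\mid\hat N\ge t)\le3q$ on this range. The bounds for earlier days and (S16) imply
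$$\mathbb P_\infty(\hat N\ge t)\ge\tfrac12\mathbb P_\infty(\hat N>t-K),\qquad\mathbb P_\infty(\hat N\ge t)\ge\tfrac12(1-3q)^{t_*}\ge e^{-CKb^2}.$$
Since $e^{-cK^2}\le qe^{-CKb^2}$, the induction closes. For fixed $J$ and all $\nu\le t_*$, we obtain
$$\frac{\mathbb P_\infty(\hat N\ge\nu-J)}{\mathbb P_\infty(\hat N\ge\nu)}=1+o(1/b),\qquad\mathbb P_\infty(\hat N\ge\nu)\ge e^{-CKb^2}.\tag{S17}$$

*Step 4: risk.* Let $\nu\le H$. Test (a) with $k=\nu$ and (S2) give $\mathbb P(\hat N-\nu+1>n)\le2e^{-cn^\beta}$ for $n\ge\sqrt b$. By (S16), the conditional mean delay and the conditional mean of $I_{\hat N}$ are both $O(\sqrt b)$. These values are below the required bounds.

Let $H<\nu\le t_*$. Apply (S7) with $B=A(1+3/b)e^{1/b}$, for which $z\to0$. By (S15), $\hat N\le\tau+\Omega$ off $\mathcal X$. By (S17), the event $\mathcal X$ contributes at most $Ct_*e^{CKb^2-cK^2}=o(1)$ to either conditional loss. The remaining contribution is bounded as in (S8) and Section S-I.E, with (S17) in place of (S6). Letting $J\to\infty$ gives the upper bounds.

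By Step 2, $\hat N$ meets the false-alarm constraint. Theorems 1(ii) and 2 therefore supply the matching lower bounds. ∎
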